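# A short proof that PAC-learning of free-fermionic states is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bittel, Mele, Eisert and Leone proved that it is NP-hard to decide whether a list of two- and four-body Majorana expectation values can be matched, to constant accuracy, by a free-fermionic state. We give a much shorter proof. Wick's formula for four Majorana operators has three terms, and we read them as the three colours of a vertex in a graph. The resulting data take only the values 0 and 1, and they always come from an explicit physical state. The error analysis consists of two inequalities, and it raises the tolerated error from 0.069% to 1/13. We also prove membership in NP for any positive gap between the two accuracy thresholds, and show that a gap is necessary unless NP = ∃ℝ.

## 1 Introduction

A free-fermionic, or Gaussian, state is described by a matrix of polynomial size, from which every Majorana correlation function can be computed efficiently. Experiments pose the inverse question: given some measured correlation functions, does any Gaussian state reproduce them? Bittel, Mele, Eisert and Leone [BMEL25] named this the Gaussian Consistency problem. Their main theorem states that it is NP-complete, even for correlators of order at most four, at constant accuracy, and with data promised to come from a physical state.

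Their reduction starts from 3-SAT. Each clause becomes a cubic equation in the entries of the correlation matrix, which is split into quadratic equations using an auxiliary entry. The matrix is kept valid by a rescaling, justified by a bounded-occurrence form of 3-SAT and Gershgorin's theorem. Errors are then propagated through the variable and clause gadgets. Finally, a physical state producing the data is found with the help of convex programming.

In this work we avoid all of these steps by starting from graph 3-colouring. Give each vertex four Majorana operators, and require their four-body correlator to be 1. In a Gaussian state, one of the three ways of pairing the four operators must then contribute substantially. That pairing is the colour of the vertex. One vanishing four-body correlator, together with vanishing two-body cross terms, forbids two neighbours to share a given colour.

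#### Implication for PAC-learning

In Aaronson's model of probably approximately correct (PAC) learning of quantum states [Aar07], a learner predicts new expectation values by finding a state that fits the training data. The learner is *proper* if this state lies in the class being learned. In our construction, a colouring can be read directly from any Gaussian state that fits the data. This recovers the hardness of proper learning as formulated in [BMEL25].

#### Further related works

The closest work is [BMEL25]. From it we take the view of the problem as matrix completion under Wick constraints, the use of blocks of four indices, and the device of setting cross terms to zero so that a correlator factorizes. We use none of its results.

Four Majorana operators of fixed parity are a standard encoding of a qubit, with the three pairings playing the roles of $X$, $Y$ and $Z$ [Kit06, BTL10]. Our colours are thus the three axes of an encoded qubit. Graph colouring has been a source of hardness for proper learning since Pitt and Valiant [PV88], and Kallaugher et al. [KPT+24] use it, with different gadgets, for optimization over product states. Hartree–Fock energy minimization is also NP-hard [SV09]. Consistency of fermionic data with an arbitrary state is a different problem, for which QMA-hardness results are known [KRR+26].

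#### Organization of this work

Sections 1.1–1.3 give the definitions, the results and a discussion. Section 2 states the two standard facts on which the main theorem rests. Sections 3.1–3.3 prove that theorem. Section 3.4 is a separate supplement on the case of equal accuracy thresholds.

### 1.1 Setup

A system of $n$ fermionic modes has Hermitian Majorana operators $\gamma_1,\dots,\gamma_{2n}$ on $\mathbb C^{2^n}$, with $\gamma_a\gamma_b+\gamma_b\gamma_a=2\delta_{ab}I$. For a set $S=\{a_1<\dots<a_k\}\subseteq[2n]$ of even size $k$, put

$$
\hat\gamma_S=i^{-k/2}\gamma_{a_1}\cdots\gamma_{a_k},\qquad \langle\gamma_S\rangle_\rho=\operatorname{Tr}(\hat\gamma_S\,\rho).
$$

We call $\langle\gamma_S\rangle_\rho$ a *$k$-body correlator*. Odd correlators vanish in all Gaussian states and can be checked directly, so we leave them out.

Each $\hat\gamma_S$ is Hermitian and squares to $I$. For disjoint $S$ and $S'$, the operators $\hat\gamma_S$ and $\hat\gamma_{S'}$ commute, and their product is $\pm\hat\gamma_{S\cup S'}$. For all $S$ and $S'$,

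$$
\operatorname{Tr}(\hat\gamma_S\hat\gamma_{S'})=2^n\delta_{S,S'}. \tag{1}
$$

The *correlation matrix* of $\rho$ is the real antisymmetric matrix with $\Gamma_{ab}=\langle\gamma_{\{a,b\}}\rangle_\rho$ for $a<b$. A *training set* is a list $\mathcal T=\{(S,\tau_S)\}$ with rational values $\tau_S$. A state $\sigma$ *matches $\mathcal T$ within $\varepsilon$* if $|\langle\gamma_S\rangle_\sigma-\tau_S|\le\varepsilon$ for every listed $S$.

### 1.2 Overview of the main results

The following two problems are those of [BMEL25].

**Problem 1** (Gaussian Consistency).

- **Instance:** A training set $\mathcal T$ on $n$ modes, and rational thresholds $0\le\varepsilon_1\le\varepsilon_2$.
- **Promise:** Some quantum state matches $\mathcal T$ exactly, and one of the two cases below holds.
- **YES:** Some Gaussian state matches $\mathcal T$ within $\varepsilon_1$.
- **NO:** No Gaussian state matches $\mathcal T$ within $\varepsilon_2$.

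**Problem 2** (Proper PAC-learning of Gaussian states).

- **Instance:** A training set $\mathcal T$ that some Gaussian state matches exactly.
- **Output:** The correlation matrix of a Gaussian state that matches $\mathcal T$ within $\varepsilon$.

**Theorem 1** (NP-completeness of Gaussian Consistency). *For all fixed $0\le\varepsilon_1\le\varepsilon_2\le 1/13$, Problem 1 is NP-hard. This holds even for training sets of $O(n)$ two- and four-body correlators with values in $\{0,1\}$. For $\varepsilon_1<\varepsilon_2$ and arbitrary training sets, Problem 1 is in NP. Both statements remain true if the Gaussian state is required to be pure.*

*Proof sketch.* Consider exact matching. We attach three entries $x_v^1,x_v^2,x_v^3$ of the correlation matrix to each vertex $v$ of a graph. One correlator per vertex forces them not to be all zero. For every edge $uv$ and every $c$, further correlators force $x_u^cx_v^c=0$. Choosing a nonzero entry at each vertex then gives a proper 3-colouring. Section 3 contains the full proof.

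**Corollary 1** (Proper PAC-learning is NP-hard). *Problem 2 is NP-hard for every $\varepsilon\le1/13$, even for training sets of $O(n)$ two- and four-body correlators.*

*Proof.* Given a graph $G$, run a supposed polynomial-time learner on the training set $\mathcal T_G$ of Section 3.1, stopping it at its time bound. Accept if it outputs a matrix for which rule (8) gives a proper colouring. If $G$ is 3-colourable, the completeness argument shows that $\mathcal T_G$ is a valid instance, and the soundness argument shows that we accept. Otherwise no proper colouring exists, and we reject. ∎

Under the Jordan–Wigner transformation, each $\hat\gamma_S$ is a Pauli string up to sign. Both results therefore also hold for Pauli expectation values.

### 1.3 Discussion and open questions

The thresholds stated in [BMEL25] are 1.6% for correlators of order at most six and 0.069% for order at most four. Since $1/13\approx7.7\%$, our single reduction covers both.

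One point about membership in NP needs care. In [BMEL25], membership is asserted also for $\varepsilon_1=\varepsilon_2$, with the correlation matrix as the certificate. That check is valid in exact real arithmetic, but it does not bound the number of bits in the certificate. Section 3.3 supplies the bound for any positive gap, even an exponentially small one. Section 3.4 shows that membership without a gap would imply NP = ∃ℝ, where ∃ℝ is the class of problems reducible to the existential theory of the reals. The hardness statements need no gap.

We have not optimized the constant $1/13$. It would be interesting to find the largest error at which the problem remains hard. Our argument also says nothing about improper learning.

## 2 Preliminaries

### 2.1 Fermionic Gaussian states

Gaussian states are the Gibbs states of Hamiltonians quadratic in the $\gamma_a$, together with their limits. We write $\|\cdot\|$ for the operator norm.

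**Fact 1** (see [Bra05]). *The correlation matrices of Gaussian states are exactly the real antisymmetric matrices with $\|\Gamma\|\le1$. A Gaussian state is pure if and only if its correlation matrix is orthogonal. Its correlators are the Pfaffians of principal submatrices, $\langle\gamma_S\rangle=\operatorname{Pf}(\Gamma|_S)$ (Wick's theorem).*

In particular, $|\Gamma_{ab}|\le1$, and for $a<b<c<d$,

$$
\langle\gamma_{\{a,b,c,d\}}\rangle=\Gamma_{ab}\Gamma_{cd}-\Gamma_{ac}\Gamma_{bd}+\Gamma_{ad}\Gamma_{bc}. \tag{2}
$$

### 2.2 The 3-colouring problem and NP-hardness

A *proper 3-colouring* of a graph assigns a colour in $\{1,2,3\}$ to each vertex so that adjacent vertices get different colours.

**Fact 2** ([GJS76]). *Deciding whether a graph has a proper 3-colouring is NP-complete, even for graphs of maximum degree four.*

We use the degree bound only to make the size of the training set linear.

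## 3 Proof of the main results

### 3.1 NP-hardness of Gaussian Consistency

Let $G$ be a graph with vertex set $[N]$ and maximum degree four. Take $n=2N$ modes. Give vertex $v$ the block of indices $B_v=\{v_0,v_1,v_2,v_3\}$, where $v_a=4v-3+a$. The training set $\mathcal T_G$ prescribes

$$
\tau_{B_v}=1\qquad\text{for each vertex } v, \tag{3}
$$

$$
\tau_{\{u_a,v_b\}}=0\qquad\text{for each edge } uv \text{ and all } a,b\in\{0,1,2,3\}, \tag{4}
$$

$$
\tau_{\{u_0,u_c,v_0,v_c\}}=0\qquad\text{for each edge } uv \text{ and each colour } c\in\{1,2,3\}. \tag{5}
$$

This is one value per vertex and 19 per edge, so $O(n)$ in total. By (2), in a Gaussian state the correlators in (3) and (5) are, respectively,

$$
\Gamma_{v_0v_1}\Gamma_{v_2v_3}-\Gamma_{v_0v_2}\Gamma_{v_1v_3}+\Gamma_{v_0v_3}\Gamma_{v_1v_2} \tag{6}
$$

and, taking $u<v$,

$$
\Gamma_{u_0u_c}\Gamma_{v_0v_c}-\Gamma_{u_0v_0}\Gamma_{u_cv_c}+\Gamma_{u_0v_c}\Gamma_{u_cv_0}. \tag{7}
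$$

**Completeness.** Suppose $G$ has a proper 3-colouring. For a vertex $v$ of colour $c$, let $a<b$ be the other two colours, and set

$$
\Gamma_{v_0v_c}=-\Gamma_{v_cv_0}=1,\qquad \Gamma_{v_av_b}=-\Gamma_{v_bv_a}=(-1)^{c+1}.
$$

Set all other entries to zero. Then $\Gamma$ is an antisymmetric signed permutation matrix, so it describes a pure Gaussian state.

Expression (6) equals 1, which gives (3). Entries between different blocks vanish, which gives (4) and reduces (7) to $\Gamma_{u_0u_c}\Gamma_{v_0v_c}$. This product is zero because $u$ and $v$ do not both have colour $c$. So the state matches $\mathcal T_G$ exactly.

**Soundness.** Suppose a Gaussian state, pure or mixed, matches $\mathcal T_G$ within $1/13$. Breaking ties arbitrarily, give each vertex $v$ the colour

$$
c(v)=\operatorname*{arg\,max}_{c\in\{1,2,3\}}|\Gamma_{v_0v_c}|. \tag{8}
$$

The three terms of (6) sum to at least $12/13$, and all entries of $\Gamma$ lie in $[-1,1]$. Hence

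$$
|\Gamma_{v_0v_{c(v)}}|\ge\frac4{13}.
$$

Suppose both ends of an edge $uv$ receive the same colour $c$. By (4), every entry in the last two terms of (7) has modulus at most $1/13$. So (7) has modulus at least

$$
\Big(\frac4{13}\Big)^2-2\Big(\frac1{13}\Big)^2=\frac{14}{169}>\frac1{13}.
$$

This contradicts (5), so the colouring is proper.

### 3.2 Physicality of the data

It remains to check the promise. For every graph $G$, colourable or not, take

$$
\rho=2^{-n}\prod_{v}\big(I+\hat\gamma_{B_v}\big)=2^{-n}\sum_{S\text{ a union of blocks}}\hat\gamma_S .
$$

The factors are positive semidefinite and commute, so $\rho\succeq0$. By (1), $\operatorname{Tr}\rho=1$, and $\langle\gamma_S\rangle_\rho$ is 1 if $S$ is a union of blocks and 0 otherwise. The sets in (3) are blocks, and those in (4) and (5) are not unions of blocks. So $\rho$ matches $\mathcal T_G$ exactly.

With Fact 2, this proves the hardness statements of Theorem 1. ∎

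### 3.3 Membership in NP

The certificate is a rounded correlation matrix. Put

$$
g=\min\{1,\varepsilon_2-\varepsilon_1\},\qquad L=n(2n)^n,\qquad \eta=\frac{g}{4L}.
$$

A Pfaffian of size at most $2n$ is a signed sum of at most $(2n)^n$ monomials of degree at most $n$. So moving each entry by at most $2\eta$ within $[-1,1]$ changes it by at most $2\eta L=g/2$.

Let $\Gamma$ witness a YES instance. Round the entries of $(1-\eta)\Gamma$ towards zero to multiples of $\eta/(2n)$. The rounding error has norm at most $\eta$. The result is an antisymmetric matrix $A$ of polynomial bit length, with $\|A\|\le1$ and $\|A-\Gamma\|\le2\eta$.

The verifier checks that $A$ is antisymmetric, that $A^{\mathsf T}A\preceq I$, and that $|\operatorname{Pf}(A|_S)-\tau_S|\le\varepsilon_1+g/2$ for every listed $S$. These checks take polynomial time by Gaussian elimination over the rationals. The rounded matrix passes them. By Fact 1, no matrix passes them on a NO instance.

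For pure states, the verifier also checks that $A^{\mathsf T}A\succeq(1-2\eta)^2I$. The rounded matrix satisfies this when $\Gamma$ is orthogonal. Conversely, if $A$ passes all the checks, then $A(A^{\mathsf T}A)^{-1/2}$ is antisymmetric, orthogonal and within $2\eta$ of $A$. It therefore describes a pure Gaussian state that matches the data within $\varepsilon_1+g\le\varepsilon_2$.

This completes the proof of Theorem 1. ∎

### 3.4 Why membership needs a gap

This section is not used in the proof of Theorem 1 or Corollary 1.

**Proposition 1.** *For every sufficiently small rational constant $\varepsilon>0$, Problem 1 with $\varepsilon_1=\varepsilon_2=\varepsilon$ is ∃ℝ-hard, even for two- and four-body correlators. It is therefore not in NP unless NP = ∃ℝ.*

*Proof.* It is ∃ℝ-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$ [AAM18, Theorem 7]. We first express such a system by two kinds of constraints on a real antisymmetric matrix $A$:

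1. For each set $S$ in a list of distinct four-element sets, there is one inequality, $\operatorname{Pf}(A|_S)\ge t$ or $\operatorname{Pf}(A|_S)\le t$, with $t\in\{0,1\}$.
2. Each entry $A_{ab}$, $a<b$, that occurs in these Pfaffians is confined to a closed interval of length $3/2$ inside $[-3,3]$.

Indices are either *main* or *auxiliary*, and the main ones come first. The interval for a pair of main indices is always $[1/2,2]$.

*Linear equations.* Let $a<b<c$ be main indices, and let $p,q,r\in\{0,\pm1\}$. Take a new auxiliary index $d$. Confine $A_{cd}$, $-A_{bd}$ and $A_{ad}$ to intervals with upper endpoints $p$, $q$ and $r$, and require $\operatorname{Pf}(A|_{\{a,b,c,d\}})\ge t$. Since $A_{ab},A_{ac},A_{bc}>0$, formula (2) shows that the new entries can be chosen to satisfy this exactly when

$$
pA_{ab}+qA_{ac}+rA_{bc}\ge t.
$$

A second auxiliary index, with lower endpoints, gives the reverse inequality. So we can impose equality.

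*The system.* Give each equation $x=1$ or $x+y=z$ its own triple of main indices, and impose it on the entries of that triple. Give each equation $xy=1$ two quadruples of new main indices. In each quadruple $a<b<c<d$, let $A_{ab}$ and $A_{cd}$ stand for $x$ and $y$, and set the other four entries to 1 by linear equations. The Pfaffian is then $xy$. Require it to be at least 1 on one quadruple and at most 1 on the other.

Next, equate the entries $A_{ab}$ and $A_{cd}$ that stand for consecutive occurrences of a variable. If they share an index, this is one linear equation on a triple. Otherwise, take a new, larger main index $e$ and impose $A_{ab}=A_{ae}=A_{ce}=A_{cd}$. The constraints are now solvable exactly when the system is.

Each index lies in a bounded number of constrained pairs and quadruples. So there is an absolute constant $K$ that bounds this number and for which, by greedy colouring, the constrained sets split into $K$ classes with no constrained set meeting two members of one class. In particular, the members of a class are disjoint.

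*The data.* Put $\delta=4\varepsilon/3$, assume $\delta\le1/(20K)$, and write $\Gamma=\delta A$. For an interval with midpoint $m$, prescribe $\tau_{\{a,b\}}=\delta m$. Matching this value within $\varepsilon$ is exactly the interval constraint.

For an inequality $\operatorname{Pf}(A|_S)\ge t$, prescribe $\tau_S=\delta^2t+\varepsilon$. Matching it means

$$
0\le\operatorname{Pf}(A|_S)-t\le \frac{3}{2\delta}.
$$

The upper bound is automatic, because $|\operatorname{Pf}(A|_S)-t|\le28$. For the reverse inequality, prescribe $\delta^2t-\varepsilon$.

Setting the unconstrained entries of any solution to zero gives $\|\delta A\|\le3K\delta\le1$. So a matching Gaussian state exists exactly when the system is solvable.

*The promise.* Every value satisfies $|K\tau_S|\le3K\delta\le1$. For each class $C$, the operator $2^{-n}\prod_{S\in C}(I+K\tau_S\hat\gamma_S)$ is therefore a state. By (1) and the choice of classes, its correlator on a constrained set $S$ is $K\tau_S$ if $S\in C$, and 0 otherwise. The average of these $K$ states matches the data exactly. ∎
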